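# Stars Are the Least Detectable Subgraphs of a Given Spectral Norm in Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Miller, Beard, Wolfe and Bliss proposed measuring the power of an anomalous subgraph by the spectral norm of its adjacency matrix. We determine how much power is needed to guarantee detection when nothing else is known about the subgraph. The background has $N$ vertices, independent edges with known probabilities, and expected degrees at least 1. We assume that each row of its probability matrix has squared Euclidean norm at most $N^{-\delta}$, or at most $(\log N)^{-20}$ if the largest expected degree $d$ is at least $(\log N)^6$. In every such background, stars are asymptotically least favorable: after an arbitrarily small relative increase in power, the minimax error against all graphs is at most that against stars, plus $o(1)$. The critical power therefore depends only on the expected degrees. In Erdős–Rényi graphs with $\log N\ll d\le\sqrt N/(\log N)^{11}$, it has a sharp threshold at $(2d\log N)^{1/4}$, although the noise power is at least of order $\sqrt d$. In power-law Chung–Lu graphs with exponent above 3 and bounded average degree, it has order $d^{1/4}$. Our general test takes exponential time, but in the power-law case a linear-time test attains the optimal order. An example shows that the bound on the row norms cannot be relaxed by more than a power of $\log N$.

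**Index Terms**—Subgraph detection, minimax testing, spectral norm, inhomogeneous random graphs.

## I. Introduction

An analyst looking for unusual activity in a network seldom knows what shape it will take. A compromised host may contact many machines, a small group may communicate heavily, or one set of accounts may interact with another. Comparing such anomalies requires a measure of strength that applies to all of them.

Miller, Beard, Wolfe and Bliss [1] proposed such a measure. In their framework, signal power is the spectral norm of the subgraph's adjacency matrix, and noise power is the spectral norm of the background's residuals matrix. They prove that the principal eigenvector concentrates on the subgraph when the first sufficiently exceeds the second. They also show by simulation that other statistics detect weaker signals. This leaves open how far the improvement can go: what is the least power at which some test detects every subgraph?

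In this paper, we answer the question for sparse Bernoulli backgrounds with known edge probabilities, where sparsity is defined in Section II-B. A graph with maximum degree $\Delta$ has power at least $\sqrt\Delta$, with equality for a star. We show that any appreciable power beyond $\sqrt\Delta$ can be detected, whatever the size and shape of the subgraph. The problem thus reduces to detecting a star, and the critical power is given by one equation in the expected degrees. In very sparse Erdős–Rényi graphs it equals the noise power asymptotically. At larger degrees it is roughly the square root of the noise power.

Section II defines the problem, and Section III reviews earlier work. Section IV states the main results, and Section V describes the tests. Section VI treats specific noise models, including one in which the sparsity assumption and the conclusion both fail. Section VII lists open problems. Proofs of the theorems are in the appendices.

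## II. Problem Model

### A. Definitions and Notation

All graphs are simple and undirected, on a vertex set $V$ of size $N$. We identify a graph with its adjacency matrix, and $\|\cdot\|$ is the spectral norm. The background $G_0$ contains each edge $\{i,j\}$ independently with probability $p_{ij}$, where $P=\{p_{ij}\}$ is known and has zero diagonal. The noise power is $\|G_0-P\|$. Put
$$d_i=\sum_jp_{ij},\qquad d=\max_id_i,\qquad \kappa=\max_i\sum_jp_{ij}^2,\qquad L=\log N .$$
The quantity $\kappa$ bounds the expected number of common neighbors of any two vertices, and $p_{ij}\le\sqrt\kappa$.

The observed graph $G$ has adjacency entries $a_{ij}$ and degrees $k_i$. The signal $H$ has degrees $D_i$, maximum degree $\Delta(H)$ and power $\|H\|$. Limits are taken as $N\to\infty$, and "with high probability" means with probability $1-o(1)$. The constant $C$ may change between occurrences.

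Let $h(x)=(1+x)\log(1+x)-x$. For $x\ge0$ and $0\le\lambda\le1$,
$$\frac{x^2}{2(1+x)}\le\frac x2\log(1+x)\le h(x)\le\frac{x^2}2,\qquad \lambda^2h(x)\le h(\lambda x)\le\lambda h(x).\tag{1}$$
A sum $X$ of independent indicators with mean $\mu$ satisfies the Chernoff bound
$$\Pr[X\ge\mu+t]\le e^{-\mu h(t/\mu)}.\tag{2}$$

Define $s>0$ as the unique solution of
$$\sum_{i\in V}e^{-I_i}=\frac12,\qquad I_i=d_i\,h(s/d_i).\tag{3}$$
Informally, $s$ is the largest amount by which a background degree exceeds its expectation. Since $I_i\ge\log2$, the bounds (1) give
$$\frac{s^2}{2(d_i+s)}\le I_i\le\frac{s^2}{2d_i},\qquad d\le s^2.\tag{4}$$
Also $\min_iI_i\le\log 2N$, so $s=O(\sqrt{dL}+L)$. If every $d_i\ge1$, then $s\ge\sqrt{2L}$.

### B. Sparse Backgrounds

Put $K=L/\log(1/\kappa)$. We call a sequence of backgrounds *sparse* if
$$\min_id_i\ge1,\qquad\kappa\le L^{-20},\qquad K^3=o(s).\tag{5}$$
Given the first condition, the other two hold in either of these cases:

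- $\kappa\le N^{-\delta}$ for a fixed $\delta>0$;
- $\kappa\le L^{-20}$ and $d\ge L^6$.

No assumption is made on the rank of $P$ or on its community structure. Under (5) we have $\kappa\ge1/N$, so $K\ge1$.

### C. The Subgraph Detection Problem

As in [1], signal and noise are combined by union. We test
$$\mathcal H_0:\ G=G_0\qquad\text{against}\qquad\mathcal H_1:\ G=G_0\cup H\ \text{ for some } H\text{ with }\|H\|\ge\rho .$$
The minimax error is
$$R(\rho)=\min_\varphi\Big(\mathbb E_0\varphi+\max_{\|H\|\ge\rho}\mathbb E_H(1-\varphi)\Big),$$
where $\varphi(G)\in[0,1]$ is the probability of rejecting $\mathcal H_0$, and an empty maximum is zero. A guarantee for every fixed $H$ also covers random signals that are independent of $G_0$.

Define $R_\star(\rho)$ in the same way, with $H$ restricted to stars having at least $\rho^2$ leaves. Then $R_\star(\rho)\le R(\rho)$.

## III. Related Work

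Most detection limits for subgraphs concern a specified shape. Arias-Castro and Verzelen [2] treat a cluster in an Erdős–Rényi graph, and Bogerd et al. [3] treat clusters in inhomogeneous backgrounds. Bipartite signals are studied in [4], [5]. Elimelech and Huleihel [6] allow an arbitrary subgraph in an Erdős–Rényi background, but its isomorphism class is given to the test. In our problem, one test must handle all shapes simultaneously.

The threshold for a star in an Erdős–Rényi graph is known. Massoulié, Stephan and Towsley [7] treat constant average degree. Narang, Perkins and Wee [8] find the threshold and its scaling window when the number of leaves lies between $(\log N)^2$ and $\sqrt N$. We extend the first-order threshold to inhomogeneous backgrounds, using the truncated second moment method of Ingster [9]. Our main contribution is the proof that no other subgraph of the same power is asymptotically harder to detect.

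Spectral-norm alternatives have been studied for two-sample graph testing [10], where edge probabilities may move in either direction and the separation is measured on the scale $\sqrt d$. Cai and Wu [11] study them for sparse matrices in Gaussian noise. We follow their general plan of proving a structural property of the signals that survive preliminary tests.

Three further ideas have precedents. Krivelevich and Sudakov [12] bound the norm of a sparse random graph by splitting it into stars and a remainder. We obtain such a splitting for an arbitrary undetected signal. Bounding a norm through an orientation of the edges appears in Hayes [13]. Our third test is related to the max truncated degree test of Chhor and Knight [5].

## IV. Limits of the Power Metric

### A. Reduction to Stars

The first theorem detects any power that the maximum degree does not explain.

**Theorem 1.** *Suppose the background is sparse, and fix $\varepsilon>0$. There is a test $\psi$ such that $\mathbb E_0\psi\to0$, and $\mathbb E_H\psi\to1$ uniformly over all graphs $H$ with*
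$$\|H\|\ge\sqrt{\Delta(H)}+\varepsilon\sqrt s .$$

The proof is in Appendix A. A signal that escapes $\psi$ contains a star whose power is within $\varepsilon\sqrt s$ of its own. This leads to the following comparison.

**Theorem 2.** *Suppose the background is sparse. For every fixed $\varepsilon>0$ and every sequence $\rho>0$,*
$$R\big((1+\varepsilon)\rho\big)-o(1)\le R_\star(\rho)\le R(\rho).$$

### B. The Critical Power

**Theorem 3.** *Suppose the background is sparse. The following statements hold for $R$, and also with $R_\star$ in place of $R$.*

*(a) $R(\rho)\to1$ if $\rho^2/s\to0$, and $R(\rho)\to0$ if $\rho^2/s\to\infty$.*

*(b) If $s^2/d\to\infty$, the threshold is sharp. For fixed $\varepsilon\in(0,1)$, we have $R(\rho)\to1$ if $\rho^2\le(1-\varepsilon)s$, and $R(\rho)\to0$ if $\rho^2\ge(1+\varepsilon)s$.*

*(c) If $s^2/d$ is bounded, then $\liminf R(\rho)>0$ whenever $\rho^2=O(s)$.*

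Theorems 2 and 3 are proved in Appendix B. The critical power is thus $\sqrt s$, which is the same for any two sparse backgrounds with the same expected degrees.

To compare it with the noise power, note that row $i$ of $G_0-P$ has squared norm at least $(1-\sqrt\kappa)^2$ times the degree of $i$. If $d\to\infty$, the noise power is therefore at least $(1-o(1))\sqrt d$ with high probability. For $d\ge L$, the critical ratio of signal power to noise power is $O((L/d)^{1/4})$.

## V. Detection Algorithms

### A. Count Tests

Consider increasing events in $G$ that are independent under $\mathcal H_0$, each with null probability at most $1/2$. Let $X$ be the number that occur, and let $\mu=\mathbb E_0X$. The *count test* with parameters $b>1$ and $u>0$ rejects when
$$X\ge\mu+\tau,\qquad\tau=2\sqrt{b\mu u}+\frac{2u}{\log b}.$$
We say that $H$ *forces* an event if the event holds in every graph containing $H$.

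**Lemma 1.** *The count test has false alarm probability at most $e^{-u}$. If $H$ forces at least $4\tau$ of the events, its miss probability is at most $1/(bu)$.*

*Proof.* The case $\mu=0$ is immediate. Otherwise let $x=\tau/\mu$. If $1+x\le b$, then (1) gives $\mu h(x)\ge\tau^2/(2b\mu)\ge u$. If $1+x>b$, it gives $\mu h(x)\ge(\tau/2)\log b\ge u$. Now apply (2).

If $m\ge4\tau$ events are forced, then $X\ge m+X'$, where $X'$ counts the other events that occur in $G_0$. The variable $m+X'$ has mean at least $\mu+m/2\ge\mu+2\tau$ and variance at most $\mu$. Chebyshev's inequality bounds the miss probability by $\mu/\tau^2\le1/(bu)$. ∎

### B. The Test of Theorem 1

Put $\zeta=\kappa^{1/20}$, so that $\zeta\le1/L$ and $\log(1/\zeta)=L/(20K)$. Define the *load* of a vertex set $S$ by
$$\theta(S)=\max_j\sum_{i\in S}p_{ij}.$$
Fix $\eta\in(0,1)$ with $3\sqrt\eta<\varepsilon$. The test $\psi$ rejects if any of the following tests rejects.

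1. *Local volume.* Reject if $Y_j=\sum_ip_{ij}(k_i-d_i)\ge\zeta^9s$ for some $j$.

2. *Edge counts.* For all nonempty $S\subseteq T\subseteq V$, count the edges inside $T$ that have an end in $S$. Apply the count test with $b=1/\zeta$ and $u=3|T|L$.

3. *Shared neighbors.* For every nonempty $S$ with $\theta(S)\le\zeta^6$, count the vertices outside $S$ that have at least two neighbors in $S$. Apply the count test with $b=1/\zeta$ and $u=3|S|L$.

4. *Neighbors of high degree.* For each $v$, let $Q_v$ consist of the vertices $j\ne v$ for which either $I_j\le\log(1/\zeta)$ or the degree of $j$ in $G-v$ is at least $d_j+\eta s/3$. Count the neighbors of $v$ in $Q_v$. Apply the count test conditionally on $G-v$, with
$$\mu_v=\sum_{j\in Q_v}p_{vj},\qquad b=\zeta^{-\eta^2/144},\qquad u=\min(bI_v,2L).$$

For a signal that escapes detection, Test 1 ensures that its high-degree vertices have small load. Tests 2 and 3 then force it to be a forest, apart from a part of small norm. Test 4 leaves only disjoint stars. Tests 2 and 3 examine exponentially many sets.

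## VI. Results for Specific Noise Models

### A. Erdős–Rényi Graphs

These backgrounds are sparse for $1\le d\le\sqrt N/L^{11}$. Equation (3) becomes $d\,h(s/d)=\log2N$, so $s^2/d\to\infty$ by (4). The threshold is sharp throughout this range, with
$$\sqrt s\sim\sqrt{\frac{L}{\log(L/d)}}\quad(d\ll L),\qquad\qquad\sqrt s\sim(2dL)^{1/4}\quad(d\gg L).$$

For $1\ll d\ll L$, the noise power is also asymptotic to $\sqrt{L/\log(L/d)}$ [14]. In that range, no test can guarantee detection at a fixed signal-to-noise ratio below 1, so the benchmark of [1] is asymptotically exact.

For $d\gg L$ the critical ratio tends to zero, but efficient tests may be unable to attain it. When $d$ is a fixed power of $N$, polynomials of low degree fail to detect a random cluster with $\sqrt N$ vertices and average degree $d^{1/2-\varepsilon}$ [15].

### B. Chung–Lu Graphs

Fix $w\ge2$ and $0<\gamma<1/2$, and let
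$$w_i=w(N/i)^\gamma,\qquad p_{ij}=\frac{w_iw_j}{\sum_\ell w_\ell}\quad(i\ne j).\tag{6}$$
The expected degrees follow a power law with exponent $1+1/\gamma>3$.

**Theorem 4.** *The background (6) is sparse, with $d\asymp N^\gamma$ and $\sqrt s\asymp d^{1/4}$. Once thresholds have been computed from $P$, the conclusion of Theorem 1 is attained in time $O(N+M)$, where $M$ is the number of observed edges. If $\rho/d^{1/4}\to\infty$, a test with this running time has vanishing worst-case error against all $H$ with $\|H\|\ge\rho$.*

The proof is in Appendix C.

### C. Denser Backgrounds

The bound $\kappa\le L^{-20}$ in (5) cannot be replaced by any bound that grows faster than $L^2$.

**Theorem 5.** *Let the background be Erdős–Rényi with $p\le1/2$ and $p\sqrt N/L\to\infty$. Then $s=o(pN^{3/4})$, and $R_\star(\rho)\to0$ whenever $\rho^2/s\to\infty$. However, $R(\rho)\to1$ whenever $\rho^2=o(pN^{3/4})$.*

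The hidden signal is an unbalanced random bipartite graph. Appendix D gives the second moment calculation, which is of the type used in [4], [5].

## VII. Conclusion

In a sparse Bernoulli background with known probabilities, a subgraph of given spectral norm is asymptotically no harder to detect than a star. This identifies the least power at which any improvement of the methods of [1] can guarantee detection.

The results concern detection rather than identification of the signal vertices, and they do not cover an estimated $P$. They also exclude backgrounds with a dense core, such as the R-MAT model used in [1]. Finding the critical power in those settings remains open, as does closing the logarithmic gap between (5) and Theorem 5.

## Appendix A: Proof of Theorem 1

For $S\subseteq V$, let $J(S)$ be the set of vertices outside $S$ with at least two $H$-neighbors in $S$. Call $H$ *quiet* if it has the following properties, where $C_0$ is a sufficiently large absolute constant.

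- **(Q1)** $\sum_ip_{ij}D_i\le\zeta^8s$ for every $j$.
- **(Q2)** For all $S\subseteq T$, at most $C_0|T|\big(K+\sqrt{\theta(S)}/\zeta\big)$ edges of $H$ lie inside $T$ and have an end in $S$.
- **(Q3)** If $\theta(S)\le\zeta^6$, then $|J(S)|\le C_0|S|(\zeta^2s+K)$.
- **(Q4)** Every vertex has at most $\eta s$ neighbors $j$ in $H$ with $D_j\ge\eta s$.

Property (Q1) implies that, for every $D>0$,
$$\theta(\{i:D_i\ge D\})\le\zeta^8s/D.\tag{7}$$

We first show that $\psi$ has vanishing false alarm probability and detects every signal that is not quiet, uniformly in the signal. We then bound the norm of a quiet graph.

### A. Analysis of the Tests

*Test 1.* The coefficient of the edge $\{i,i'\}$ in $Y_j$ is $p_{ij}+p_{i'j}\le2\sqrt\kappa$. Under either hypothesis,
$$\operatorname{Var}Y_j\le2\sum_ip_{ij}^2d_i\le2\kappa s^2=2\zeta^{20}s^2 .$$
The threshold is at least $sL\sqrt\kappa$. By Bernstein's inequality, the false alarm probability is at most
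$$N\exp\Big(-\frac{s^2L^2}{4s^2+4sL/3}\Big)=o(1).$$
If (Q1) fails at $j$, then $\mathbb E_HY_j\ge\frac12\sum_ip_{ij}D_i>\zeta^8s/2$. Chebyshev's inequality shows that the test rejects with high probability.

*Tests 2 and 3.* There are at most $(2N)^n$ pairs $S\subseteq T$ with $|T|=n$. By Lemma 1, each of the two families has total false alarm probability at most $\sum_{n\ge1}(2N)^nN^{-3n}=o(1)$.

In Test 2 we have $\mu\le|T|\theta(S)$. Since $L\le1/\zeta$,
$$\tau\le|T|\big(4\sqrt{\theta(S)}/\zeta+120K\big).$$
In Test 3, the events for different vertices $j\notin S$ depend on disjoint sets of edges. The event at $j$ has probability at most $(\sum_{i\in S}p_{ij})^2$. Hence $\mu\le\theta(S)|S|d\le\zeta^6|S|s^2$, and
$$\tau\le|S|(4\zeta^2s+120K).$$
By Lemma 1, a violation of (Q2) or (Q3) is detected with high probability.

*Test 4.* The edges at $v$ are independent of $G-v$, and $b\to\infty$. The false alarm probability is at most
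$$\sum_v\big(e^{-bI_v}+N^{-2}\big)\le2^{-b}+1/N=o(1).$$

Suppose that $H$ satisfies (Q1) and violates (Q4) at $v$. We bound $\mathbb E_H\mu_v$ by dividing the vertices into three groups.

- By (3), at most $1/\zeta$ vertices have $I_j\le\log(1/\zeta)$. They contribute at most $\sqrt\kappa/\zeta=\zeta^9$.
- By (7), the vertices with $D_j\ge\eta s/6$ contribute at most $6\zeta^8/\eta$.
- Any other vertex belongs to $Q_v$ only if its background degree is at least $d_j+\eta s/6$. By (1) and (2), this has probability at most $e^{-\eta^2I_j/36}\le b^{-4}$.

Since $d_v\ge1$, we obtain $\mathbb E_H\mu_v\le2d_vb^{-4}$ for large $N$. Thus $\mu_v\le d_vb^{-3}$ with high probability. On this event, (4) and (5) give
$$\tau\le2\sqrt{d_vI_v/b}+CK/\eta^2=o(s).$$

Next, each $j\ne v$ with $D_j\ge\eta s$ belongs to $Q_v$ with probability $1-o(1)$. This is automatic if $I_j\le\log(1/\zeta)$. Otherwise its degree in $G-v$ has mean at least $d_j+\eta s/2-2$ and variance at most $d_j\le s^2/(2I_j)=o(s^2)$.

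By Markov's inequality, with high probability at least half of the $H$-neighbors $j$ of $v$ with $D_j\ge\eta s$ lie in $Q_v$. Then at least $\eta s/2\ge4\tau$ events are forced. Lemma 1, applied conditionally on $G-v$, shows that the test rejects with high probability.

### B. Subgraphs of Small Degree

From now on, $H$ is quiet. If a graph $F$ has an orientation with out-degrees at most $k$ and in-degrees at most $D$, then
$$\|F\|\le2\sqrt{kD}.\tag{8}$$
Indeed, $F=Z+Z^T$ for a nonnegative matrix $Z$ with row sums at most $k$ and column sums at most $D$, and $\|Z\|\le\sqrt{kD}$.

Put $D_0=C_1K(\zeta^2s+K)$, where $C_1$ is large in terms of $C_0$. Since $K\zeta\le1/\log(1/\kappa)\to0$ and $K^3=o(s)$, we have $KD_0=o(s)$.

**Lemma 2.** *If $F\subseteq H$ has maximum degree at most $D_0$, then $\|F\|=o(\sqrt s)$, uniformly in $F$ and $H$.*

*Proof.* For $D=D_0/2,D_0/4,\dots$, let $F^{(D)}$ consist of the edges of $F$ for which the larger $F$-degree of the two ends lies in $(D,2D]$. This graph has maximum degree at most $2D$. Each of its edges has an end in $\{i:D_i\ge D\}$.

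By (7) and (Q2), every subgraph of $F^{(D)}$ has a vertex of degree at most $k=2C_0(K+\zeta^3\sqrt{s/D})$. Removing such vertices one at a time gives an orientation with out-degrees at most $k$. By (8),
$$\|F^{(D)}\|^2\le C\big(KD+\zeta^3\sqrt{sD}\big).$$
These bounds decrease geometrically as $D$ is halved. The triangle inequality gives $\|F\|^2\le C(KD_0+\zeta^3\sqrt{sD_0})=o(s)$. ∎

### C. Reduction to a Forest

**Lemma 3.** *The edges of $H$ can be partitioned into a forest and a graph of maximum degree at most $D_0$.*

*Proof.* Start with $F_0=H$. Given $F_n$, let $S_n$ be its set of vertices of degree greater than $D_0$. Let $F_{n+1}$ consist of the edges of $F_n$ that lie inside $S_n\cup J(S_n)$ and have an end in $S_n$.

Since $D_0\ge\zeta^2s$, (7) gives $\theta(S_n)\le\zeta^6$. By (Q2), (Q3) and the choice of $C_1$, the number of edges in $F_{n+1}$ is at most
$$2C_0K\big(|S_n|+|J(S_n)|\big)\le|S_n|D_0/4 .$$
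Therefore $|S_{n+1}|\le|S_n|/2$, and every edge is eventually removed. The edges removed at step $n$ are of two kinds.

An edge of the first kind has both ends outside $S_n$. When a vertex first loses such an edge, it has at most $D_0$ edges in the current graph. Hence all edges of the first kind together form a graph of maximum degree at most $D_0$.

An edge of the second kind joins $S_n$ to a vertex $j\notin S_n\cup J(S_n)$. The vertex $j$ loses only one edge of this kind at step $n$, and it is isolated in $F_{n+1}$. Suppose that edges of the second kind contain a cycle, and take an edge of the cycle that is removed earliest. The other cycle edge at its end $j$ could be removed neither at the same step nor later, a contradiction. These edges therefore form a forest. ∎

### D. Completion of the Proof

Root each tree of the forest, and call $i$ a *hub* if $D_i\ge\eta s$. The edges from a hub parent to a non-hub child form vertex-disjoint stars, so their norm is at most $\sqrt{\Delta(H)}$.

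Among the other forest edges, each vertex has at most $\eta s$ children. This holds for non-hubs by definition and for hubs by (Q4). Orienting these edges toward the roots and applying (8) bounds their norm by $2\sqrt{\eta s}$. With Lemmas 2 and 3, we obtain
$$\|H\|\le\sqrt{\Delta(H)}+2\sqrt{\eta s}+o(\sqrt s)<\sqrt{\Delta(H)}+\varepsilon\sqrt s$$
for large $N$. No signal covered by Theorem 1 is quiet, so each is detected. ∎

## Appendix B: Proofs of Theorems 2 and 3

We first prove Theorem 3 for $R_\star$. Write $I_{\min}=\min_iI_i\ge\log2$. By (4), $I_{\min}\to\infty$ when $s^2/d\to\infty$.

### A. Upper Bounds for Stars

For $\lambda\ge1$, reject when $\max_i(k_i-d_i)\ge\lambda s$. By (1)–(3), the false alarm probability is at most
$$\sum_ie^{-\lambda I_i}\le e^{-(\lambda-1)I_{\min}}.$$
Suppose a star with at least $\rho^2$ leaves is centered at $i$. Then $k_i-d_i$ has mean at least $(1-\max_jp_{ij})\rho^2$ and variance at most $d\le s^2$.

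For (a), take $\lambda=\rho^2/(4s)$. For (b), take $\lambda=1+\varepsilon/2$. In each case the false alarm bound tends to zero, and so does the miss probability, by Chebyshev's inequality. The argument for (a) needs only $p_{ij}\le1/2$.

### B. Lower Bounds for Stars

Suppose a random signal belongs to the alternative with high probability, and let $\Lambda$ be the resulting likelihood ratio. Then the minimax error is at least
$$\mathbb E_0\min(1,\Lambda)-o(1).\tag{9}$$

Given a center $i$ and a number $D\to\infty$, put $x=D/d_i$. Add each edge $\{i,j\}$ independently with probability $xp_{ij}/(1-p_{ij})$. In both applications below $x\le8L$, so these probabilities are less than 1. The resulting star has $(1+o(1))D$ leaves with high probability. Each observed edge at $i$ has probability $(1+x)p_{ij}$. Let $\Lambda_i$ be the likelihood ratio of this model.

*Case 1: $s^2/d$ is bounded and $\rho^2=O(s)$.* Choose $i$ with $d_i=d$, and take $D=2\rho^2+\sqrt s$. Then $x\to0$ and
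$$\mathbb E_0\Lambda_i^2=\prod_j\Big(1+\frac{x^2p_{ij}}{1-p_{ij}}\Big)\le e^{2D^2/d}=O(1).$$
The Paley–Zygmund inequality shows that (9) is bounded away from zero, which proves (c). If $\rho^2=o(s)$, the second moment tends to 1, and (9) tends to 1.

*Case 2: $s^2/d\to\infty$.* Take $D=\lambda s$ with $\lambda=1-\varepsilon/2$. Choose the center among the vertices with $I_i\le2L$, with probability $\pi_i$ proportional to $e^{-I_i}$. By (3), $\pi_i\le3e^{-I_i}$. For these vertices, (4) gives $s\le\max(d_i,8L)$, so $x\le8L$.

An edge at $i$ contributes a factor $1+x$ to $\Lambda_i$, and a non-edge contributes at most $e^{-xp_{ij}}$. Thus
$$\log\Lambda_i\le W_i:=\sum_ja_{ij}\big(\log(1+x)+xp_{ij}\big)-D .$$
In the model centered at $i$, the mean of $W_i$ is
$$d_ih(x)+O(L^2\kappa)\le\lambda I_i+o(1).$$
By (1), $D\log(1+x)\le2I_i$. The variance of $W_i$ is therefore at most
$$2(d_i+D)\log^2(1+x)+o(1)\le\frac{8(d+D)}{D^2}I_i^2+o(1)=o(I_i^2).$$
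Hence $\Lambda_i\le m_i:=e^{(1+\lambda)I_i/2}$ with high probability in that model, uniformly in $i$. The truncation $\tilde\Lambda_i=\Lambda_i\mathbf 1\{\Lambda_i\le m_i\}$ satisfies
$$\mathbb E_0\tilde\Lambda_i=1-o(1),\qquad\operatorname{Var}_0\tilde\Lambda_i\le m_i .$$

Expand each $\tilde\Lambda_i$ in the orthogonal basis of products of centered edge variables. Since $\tilde\Lambda_i$ depends only on the edges at $i$, a nonconstant product appears for at most two values of $i$. Consequently
$$\operatorname{Var}_0\sum_i\pi_i\tilde\Lambda_i\le2\sum_i\pi_i^2m_i\le6e^{-(1-\lambda)I_{\min}/2}\to0 .$$
The likelihood ratio $\sum_i\pi_i\Lambda_i$ thus dominates a variable that tends to 1 in null probability. So (9) tends to 1, which proves the lower bound in (b).

Every subsequence has a further subsequence on which $s^2/d$ is bounded or tends to infinity. The two cases therefore also give the lower bound in (a).

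### C. From Stars to All Signals

We claim that some test attaining $R_\star(\rho)$ is increasing in $G$. We may require $\varphi=1$ on graphs that contain an edge with $p_{ij}=0$. Among the optimal tests with this property, which form a compact set, choose one minimizing $\mathbb E_0\varphi^2$.

Suppose $\varphi(G)>\varphi(G+e)$ for some edge $e\notin G$. Both graphs then have positive null probability. Replace both values by $(1-p_e)\varphi(G)+p_e\varphi(G+e)$. This preserves $\mathbb E_0\varphi$, preserves $\mathbb E_H\varphi$ when $e\notin H$, and does not decrease it when $e\in H$. It strictly decreases $\mathbb E_0\varphi^2$, a contradiction. The claim follows.

To prove Theorem 2, we may pass to a subsequence on which either $\rho^2/s\to0$ or $\rho\ge c\sqrt s$ for a fixed $c>0$. In the first case $R_\star(\rho)\to1$, and the assertion follows from $R\le1$.

In the second case, take $\psi$ from Theorem 1 with parameter $c\varepsilon$, and use the test $\max(\varphi,\psi)$. Let $\|H\|\ge(1+\varepsilon)\rho$. If $\Delta(H)<\rho^2$, then $\psi$ detects $H$ with high probability. Otherwise $H$ contains a star $H'$ with at least $\rho^2$ leaves, and $\mathbb E_H\varphi\ge\mathbb E_{H'}\varphi$ because $\varphi$ is increasing. The total error is at most $R_\star(\rho)+o(1)$.

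This proves Theorem 2, which transfers Theorem 3 from $R_\star$ to $R$. ∎

## Appendix C: Proof of Theorem 4

Both $\sum_iw_i$ and $\sum_iw_i^2$ have order $N$, and $d_i=(1-o(1))w_i$ uniformly. Hence $\kappa=O(N^{2\gamma-1})$, and the background is sparse.

If $s$ is replaced by $c\sqrt d$ in (3), then (1) shows that the $i$th exponent is at least $\min(c^2i^\gamma/8,\ c\sqrt d/4)$. The sum is below $1/2$ for a large constant $c$. Together with (4), this gives $s\asymp\sqrt d$.

Let $\nu=(1-2\gamma)/4$ and $T=\{i:i\le N^\nu\}$. Then $\theta(T)=O(N^{\nu+2\gamma-1})=O(N^{-3\nu})$. Reject if any of the following occurs.

1. Some vertex has more than $L$ neighbors of smaller index.
2. Some vertex has more than $1/\nu$ neighbors in $T$.
3. Some $i\notin T$ has $k_i-d_i\ge s/L^2$.
4. The number of vertices outside $T$ with at least two neighbors in $T$ exceeds its null mean by $s/L$ or more.

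All four conditions can be checked in time $O(N+M)$.

Under $\mathcal H_0$, vertex $j$ has $O((j/N)^{1-2\gamma})=O(1)$ expected neighbors of smaller index. So the first event has probability $o(1)$ by (2). The second has probability at most $N\theta(T)^{1/\nu}=o(1)$. For the third, apply (2) with $d_i=O(s^2N^{-\nu\gamma})$. The count in the fourth has mean and variance at most $\theta(T)|T|d=O(s^2N^{-2\nu})$, so Chebyshev's inequality applies.

If $H$ itself satisfies the first or second condition, the test always rejects. By the same variance bounds and the argument of Lemma 1, it rejects with high probability if $D_i\ge4s/L^2$ for some $i\notin T$, or if $|J(T)|\ge4s/L$. For any other $H$, split the edges into four parts.

- The edges with no end in $T$ have norm at most $4\sqrt{s/L}$, by (8) with each edge oriented toward its smaller index.
- The edges inside $T$ have maximum degree, and hence norm, at most $1/\nu$.
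- There are $O(s/L)$ edges between $T$ and $J(T)$, so their norm is $O(\sqrt{s/L})$.
- The remaining edges form vertex-disjoint stars.

Thus $\|H\|\le\sqrt{\Delta(H)}+o(\sqrt s)$, which gives the conclusion of Theorem 1. For the last assertion, combine this test with the maximum degree test of Appendix B-A at power $\rho/2$. That test is increasing and runs in linear time. ∎

## Appendix D: Proof of Theorem 5

Here $s\sim\sqrt{2NpL}=o(pN^{3/4})$. The assertion about $R_\star$ follows from Appendix B-A.

Suppose $\rho^2=o(pN^{3/4})$. Choose $t\to0$ with $t\ge1/L$ and $\rho^2\le tpN^{3/4}/2$. Put
$$n=\lfloor\sqrt N\rfloor,\qquad\beta=tN^{-1/4},\qquad q=\sqrt{\frac{p}{(1-p)n}} .$$
Let $S$ be a uniformly random set of $n$ vertices. Place each other vertex in $T$ independently with probability $\beta$. Let $H$ contain each pair between $S$ and $T$ independently with probability $q$.

With high probability, $|T|\sim tN^{3/4}$ and $H$ has $(1+o(1))qn|T|$ edges. Applying $H$ to the indicator vectors of $S$ and $T$ gives
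$$\|H\|^2\ge(1-o(1))q^2n|T|\ge\rho^2 .$$

Given $(S,T)$, the likelihood ratio is the product of $1+q(a_{ij}-p)/p$ over $S\times T$. Each factor has null mean 1 and second moment $1+1/n$. Let $(S',T')$ be an independent copy, and put
$$X=|S\cap S'|,\quad X'=|T\cap T'|,\quad Y=|S\cap T'|,\quad Y'=|T\cap S'|.$$
The two products share $XX'+YY'$ vertex pairs, so
$$\mathbb E_0\Lambda^2\le\mathbb E\exp\big((XX'+YY')/n\big).$$

Given $S$ and $S'$, the variables $X'$, $Y$ and $Y'$ are independent. The first is stochastically dominated by $\mathrm{Bin}(N,\beta^2)$, and the other two by $\mathrm{Bin}(n,\beta)$. Since $X,Y\le n$ and $e^z-1\le2z$ on $[0,1]$,
$$\mathbb E\big[e^{XX'/n}\mid S,S'\big]\le e^{3t^2X},\qquad\mathbb E\big[e^{YY'/n}\mid S,S'\big]\le e^{4n\beta^2}\le e^{4t^2}.$$
Finally, $\mathbb E\binom Xk\le(n^2/N)^k/k!\le1/k!$, so $\mathbb Ez^X\le e^{z-1}$ for $z\ge1$. It follows that
$$\mathbb E_0\Lambda^2\le\exp\big(4t^2+e^{3t^2}-1\big)\to1,$$
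and (9) gives $R(\rho)\to1$. ∎

## References

[1] B. A. Miller, M. S. Beard, P. J. Wolfe, and N. T. Bliss, "A spectral framework for anomalous subgraph detection," arXiv:1401.7702, 2014.

[2] E. Arias-Castro and N. Verzelen, "Community detection in dense random networks," *Ann. Statist.*, vol. 42, 2014.

[3] K. Bogerd, R. M. Castro, R. van der Hofstad, and N. Verzelen, "Detecting a planted community in an inhomogeneous random graph," *Bernoulli*, vol. 27, 2021.

[4] A. Rotenberg, W. Huleihel, and O. Shayevitz, "Planted bipartite graph detection," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[5] J. Chhor and P. Knight, "Optimal community detection in dense bipartite graphs," arXiv:2505.18372, 2025.

[6] D. Elimelech and W. Huleihel, "Detecting arbitrary planted subgraphs in random graphs," arXiv:2503.19069, 2025.

[7] L. Massoulié, L. Stephan, and D. Towsley, "Planting trees in graphs, and finding them back," in *Proc. Conf. Learning Theory*, 2019.

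[8] I. Narang, W. Perkins, and T. L. H. Wee, "Optimal detection of planted stars via a random energy model," arXiv:2602.15585, 2026.

[9] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.

[10] D. Ghoshdastidar, M. Gutzeit, A. Carpentier, and U. von Luxburg, "Two-sample hypothesis testing for inhomogeneous random graphs," arXiv:1707.00833, 2017.

[11] T. T. Cai and Y. Wu, "Statistical and computational limits for sparse matrix detection," arXiv:1801.00518, 2018.

[12] M. Krivelevich and B. Sudakov, "The largest eigenvalue of sparse random graphs," *Combin. Probab. Comput.*, vol. 12, 2003.

[13] T. P. Hayes, "A simple condition implying rapid mixing of single-site dynamics on spin systems," in *Proc. IEEE Symp. Foundations of Computer Science*, 2006.

[14] F. Benaych-Georges, C. Bordenave, and A. Knowles, "Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs," *Ann. Probab.*, vol. 47, 2019.

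[15] A. Dhawan, C. Mao, and A. S. Wein, "Detection of dense subhypergraphs by low-degree polynomials," arXiv:2304.08135, 2023.
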